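# Sharp Distribution-Free Optimality Gap of Projected Inventory Level Policies for Lost Sales Inventory Systems with Large Leadtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodic review lost sales system with i.i.d. demand, leadtime $L\ge1$, holding cost $h$ and penalty cost $p$ under the average cost criterion. We study the worst relative optimality gap of simple policies over all demand distributions with a finite mean. Let $\gamma=p/(h(L+1))$. For $p\ge h$ and small $\gamma$, the worst gap of the best projected inventory level (PIL) policy lies between two absolute constants times $\gamma\ln(1/\gamma)$. For $p\ge h$ it is also bounded away from zero whenever $\gamma$ is. Thus the asymptotic optimality of PIL policies is uniform in the demand distribution for large leadtimes, but not for large penalties. For all $p,h>0$, the worst gap of the best capped base-stock policy is at most $\sqrt\gamma+\gamma$, and at most $4\gamma\ln(1/\gamma)$ if $\gamma\le1/8$, while that of the best constant order policy is infinite.

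**Keywords:** Lost Sales, Asymptotic Optimality, Worst-Case Analysis, Random Walks

## 1. Introduction

The optimal policy for a lost sales system with positive leadtime depends on every outstanding order. Simple policies are therefore used in its place, and they are usually justified by showing that their optimality gap vanishes in some limit. Such results fix the demand distribution first. They leave open whether a given leadtime is long enough for every demand distribution.

Huh et al. (2009) and Bijvank et al. (2014) show, under tail conditions, that base-stock policies become optimal as the penalty cost grows. Goldberg et al. (2016) show that constant order policies become optimal as the leadtime grows. Xin and Goldberg (2016) prove that this convergence is exponential, at a rate that depends on the demand distribution. The capped base-stock policy of Johansen and Thorstenson (2008) and Xin (2021) contains both policies as special cases.

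The projected inventory level (PIL) policy of van Jaarsveld and Arts (2024) keeps the expected inventory level at the arrival of each order equal to a single parameter. They prove asymptotic optimality for large penalties under tail conditions, and for large leadtimes under exponential demand. Moradi, Arts and Drent (2025), whose work is our starting point, allow any demand with finite variance. They express the relative value function of the constant order policy through ladder heights, bound the excess cost of the PIL policy over that policy by a constant that depends on the demand distribution, and obtain asymptotic optimality as first $L\to\infty$ and then $p\to\infty$. According to Tong and Xu (2026), a preprint by Yuan et al. (2026) gives an exponential large leadtime guarantee for PIL policies.

A second line of work gives guarantees that hold for all demand distributions but do not tend to one. Levi et al. (2008) obtain the factor 2 for dual balancing, and Xin (2026) obtains $7/3$ for capped base-stock policies. Smaller constants are known for continuous review with Poisson demand (Xin 2022, Hu 2026, Tong and Xu 2026). We know the preprints of Yuan et al. (2026) and Xin (2026) only through the accounts in the last two papers.

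In this paper we give guarantees that hold for all demand distributions with a finite mean and also tend to one. With $L\ge1$ and $\gamma=p/(h(L+1))$, we show the following.

1. For $p\ge h$ and small $\gamma$, the worst-case gap of the best PIL policy has exact order $\gamma\ln(1/\gamma)$. In particular, no exponential bound is uniform in the demand distribution.
2. For $p\ge h$, this worst-case gap tends to zero if and only if $\gamma\to0$.
3. Capped base-stock policies satisfy an upper bound of the same order. The worst-case gap of constant order policies is infinite at every leadtime.

The last fact means that these guarantees cannot come from a comparison with the constant order policy. We instead truncate the relative value function of Moradi et al. (2025) at one leadtime. We use it to decide how much to cut from a constant order, and we show that the PIL policy has always ordered at least as much in total as the resulting plan.

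Section 2 states the model and the results. Section 3 proves them, and Section 4 concludes. Lemmas are proved in the Appendix.

## 2. Model and main results

### 2.1. Model

Demands $D_0,D_1,\dots$ are i.i.d. with a distribution in $\mathcal D$, the set of non-degenerate distributions on $[0,\infty)$ with finite mean. We write $\mu$ for the mean, $\mathcal F_t=\sigma(D_0,\dots,D_{t-1})$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $x_{[a,b]}=\sum_{t=a}^bx_t$. The leadtime is an integer $L\ge1$ and the unit costs are $h,p>0$. We put
$$N:=L+1,\qquad \gamma:=\frac{p}{hN},\qquad \Lambda:=\ln(1/\gamma).$$

In period $t$ a policy places an integrable, $\mathcal F_t$-measurable order $q_{t+L}\ge0$. Then $q_t$ arrives and $D_t$ is realized. The system starts empty, so $J_0=q_0=\dots=q_{L-1}=0$, and
$$I_t=J_t+q_t,\qquad J_{t+1}=(I_t-D_t)^+,\qquad \ell_t=(D_t-I_t)^+ .$$
The inventory position after ordering is $Y_t=J_t+q_{[t,t+L]}$. The cost-rate of a policy $\pi$ is
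$$\mathcal C(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[hJ_{t+1}+p\ell_t],$$
and $\mathcal C^*=\inf_\pi\mathcal C(\pi)$. We consider three families:

- the constant order policy $C_r$, with $0\le r<\mu$, orders $r$;
- the PIL policy $P_\xi$, with $\xi\ge0$, orders $(\xi-\mathbb E_tJ_{t+L})^+$;
- the capped base-stock policy $B_{r,y}$, with $r,y\ge0$, orders $\min\{r,(y-J_t-q_{[t,t+L-1]})^+\}$.

The worst-case gap of the PIL family is
$$\Gamma_P:=\sup_{\mathcal D}\ \frac{\inf_\xi\mathcal C(P_\xi)}{\mathcal C^*}-1 .$$
We define $\Gamma_C$ and $\Gamma_B$ in the same way. All three depend only on $p/h$ and $L$.

### 2.2. Main results

**Theorem 1.** *There are absolute constants $c>0$ and $\gamma_0\in(0,1/24]$ such that the following hold for all $L\ge1$ and $p\ge h>0$.*

1. *If $\gamma\le1/24$, then $\Gamma_P\le210\,\gamma\ln(1/\gamma)$.*
2. *If $\gamma\le\gamma_0$, then $\Gamma_P\ge c\,\gamma\ln(1/\gamma)$.*
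3. *If $\gamma>\gamma_0$, then $\Gamma_P\ge c$.*

*Hence, along any sequence of such parameters, $\Gamma_P\to0$ if and only if $\gamma\to0$.*

**Theorem 2.** *For all $L\ge1$ and $p,h>0$:*

1. *$\Gamma_B\le\sqrt\gamma+\gamma$, and $\Gamma_B\le4\gamma\ln(1/\gamma)$ if $\gamma\le1/8$.*
2. *$\Gamma_C=\infty$.*

For $p\ge h$ and small $\epsilon$, Theorem 1 identifies the leadtime at which PIL policies become $(1+\epsilon)$-optimal for every demand distribution. Up to absolute constants it is $(p/h)\,\epsilon^{-1}\ln(1/\epsilon)$. Part 1 implies the asymptotic optimality result of Moradi et al. (2025). It needs neither a finite variance nor $p\to\infty$, and the demand distribution may change with $p$ and $L$.

Part 3 shows that the large penalty result of van Jaarsveld and Arts (2024) has no distribution-free version, even for $L=1$. They also prove that the best PIL policy dominates the constant order policy under exponential demand. Our proof of part 2 shows that this dominance fails for general demand.

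## 3. Proof of Theorems 1 and 2

We compare both policies with a lower bound that ignores the effect of demand more than one leadtime in the past. A real policy can imitate this by cutting later orders when the stock is high. A unit cut costs about $p$, whereas holding it for a leadtime costs $hN$. This is why $\gamma$ governs the gap.

### 3.1. A random walk and a lower bound

For $r\in[0,\mu]$, let $X_t=r-D_t$ and $S_n=X_{[0,n-1]}$, with $S_0=0$. Define
$$H_n=-\min_{0\le k\le n}S_k,\qquad m_n(r)=\mathbb E\max_{0\le k\le n}S_k .$$
Time reversal and Spitzer's (1956) identity, which holds for any random walk with integrable increments, give
$$m_n(r)=\mathbb E[S_n+H_n]=\sum_{k=1}^n\frac{\mathbb E S_k^+}{k}.\tag{1}$$
Until the end of Section 3.4, $r$ is a minimizer of $hm_N(r)+p(\mu-r)$ over $[0,\mu]$. We write
$$m_n=m_n(r),\qquad m=m_N,\qquad\theta=\mu-r,\qquad\underline{\mathcal C}=hm+p\theta>0 .$$

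**Lemma 1.** *(a) $\mathcal C^*\ge\underline{\mathcal C}$. (b) $\sum_{k=1}^N\mathbb P\{S_k>0\}\le\gamma N$.*

Part (a) is the convexity bound of Xin and Goldberg (2016, Lemma 2), with one more step of the walk.

### 3.2. A truncated relative value function

For $w\ge0$, let $T_w=\min\{n:S_n<-w\}$ and
$$\Phi_n(w)=\mathbb E(w-H_n)^+=\int_0^w\mathbb P\{H_n\le y\}\,dy .$$
Starting from stock $w$ and receiving $r$ in each period, the stock after $n$ periods is $S_n+\max\{w,H_n\}$. Its mean is $m_n+\Phi_n(w)$. Define
$$\rho(w)=\mathbb E\min\{T_w,N\}=\sum_{n=0}^L\mathbb P\{H_n\le w\},\qquad V(w)=\sum_{n=0}^L\Phi_n(w)=\int_0^w\rho(y)\,dy .$$
The function $\rho$ is non-decreasing and right-continuous, and it tends to $N$. If $r<\mu$ is held fixed and $L\to\infty$, then $hV(x)-(h+p)x$ tends to the relative value function $v_r(x)$ of Moradi et al. (2025). Truncation, together with Lemma 1(b), gives estimates with no distribution-dependent constants.

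**Lemma 2.** *For $w\ge0$ and $1\le n\le N$:*

*(a) $\mathbb P\{H_n\le w\}\le2\gamma N/n+2e^{-n/(4\rho(w))}$;*

*(b) $\rho(2w)\le2\rho(w)$;*

*(c) $w\,\mathbb P\{H_N>w\}\le m+\theta\rho(w)$.*

For a barrier $s\ge0$, define a reflected walk and its overflow by $W_0=0$ and
$$W_{t+1}=\min\{(W_t+X_t)^+,s\},\qquad o_t=(W_t+X_t-s)^+ .$$
This recursion is monotone and starts at its lowest state. So $\mathbb EW_t$ and $\mathbb Eo_t$ increase to limits $\bar w$ and $\bar o$. Let $g=\mathbb P\{H_N<s\}$.

**Lemma 3.** *For every $s\ge0$, $\mathbb E_tV(W_{t+1})\le V(W_t)+m$ and $\rho(s)\bar o+(1-g)\bar w\le m$.*

The next lemma is the main step for the PIL policy. Current stock $w$ raises the projected inventory level by $\Phi_L(w)$. The lemma says that a cut of order $V(w)/N$ in recent orders offsets almost all of this.

**Lemma 4.** *Suppose $p\ge h$ and $\gamma\le1/24$. Let*
$$b=\lfloor L/4\rfloor,\qquad s=\min\Big\{w\ge0:\rho(w)\ge\frac N{40\Lambda}\Big\},\qquad Z=H_L+\min_{L-b\le i\le L}S_i .$$
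*Then $b\ge N/5$, $g\le1/2$ and $hs\le2\underline{\mathcal C}/\gamma$. For $0\le w\le s$ we have $V(w)\le bw$ and*
$$\Phi_L(w)\le144\gamma^2s+\mathbb E\min\{V(w)/b,\ Z\}.\tag{2}$$

### 3.3. Inventory dynamics

The reflected walk bounds both the stock and the order cuts of a capped base-stock policy.

**Lemma 5.** *If $g<1$, then*
$$\mathcal C(B_{r,Nr+s})\le\underline{\mathcal C}+hm\max\Big\{\frac g{1-g},\frac{\gamma N}{\rho(s)}\Big\}.$$

*Proof of Theorem 2, part 1.* Let $a=\sqrt\gamma/(1+\sqrt\gamma)$ and choose $s$ with $\mathbb P\{H_N<s\}\le a\le\mathbb P\{H_N\le s\}$. Then $g/(1-g)\le\sqrt\gamma$. Also $\rho(s)\ge Na$, so $\gamma N/\rho(s)\le\sqrt\gamma+\gamma$. Lemmas 1 and 5 give the first bound.

For $\gamma\le1/8$, let $s$ be the smallest $w\ge0$ with $\rho(w)\ge N/(4\Lambda)$. Lemma 2(a), with $n=N$ and $w\uparrow s$, gives $g\le4\gamma$. (If $s=0$, then $g=0$.) Since $\Lambda\ge2$, both terms of the maximum in Lemma 5 are at most $4\gamma\Lambda$. ∎

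For the PIL policy we need comparison orders that may be negative. A *plan* is a sequence of integrable real random variables $\tilde q_t$, zero for $t<L$ and $\mathcal F_{t-L}$-measurable for $t\ge L$. It defines $\tilde I_t=\tilde J_t+\tilde q_t$ and $\tilde J_{t+1}=(\tilde I_t-D_t)^+$, with $\tilde J_0=0$.

**Lemma 6.** *(a) Under $P_\xi$, $\mathbb E_tI_{t+L}=\xi$ and $Y_t\le\xi+L\mu$ for all $t\ge0$. Moreover,*
$$\mathcal C(P_\xi)=h(\xi-\mu)+(h+p)\Big(\mu-\liminf_{T\to\infty}\frac{\mathbb Eq_{[0,T]}}T\Big).$$
*(b) If a plan satisfies $\mathbb E_t\tilde I_{t+L}\le\xi$ for all $t\ge0$, then the orders of $P_\xi$ satisfy $q_{[0,T]}\ge\tilde q_{[0,T]}$ almost surely for all $T$.*

Part (a) is due to van Jaarsveld and Arts (2024), who also compare the cumulative orders of PIL policies with different levels. Part (b) makes this comparison with an arbitrary plan.

### 3.4. Cost-rate difference between the PIL and optimal policies

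*Proof of Theorem 1, part 1.* Take $b$, $s$ and $Z$ from Lemma 4 and set
$$\xi=r+m_L+144\gamma^2s .$$
Divide time into consecutive blocks of $b$ periods. If $t$ lies in the block starting at $t_0$, define $a_t\ge0$ through
$$a_{[t_0,t]}=\max_{t_0\le i\le t}V(W_i)/b .$$
Consider the plan $\tilde q_{t+L}=r-o_{t-1}-a_t$, where $o_{-1}=0$.

*Step 1: the projection of the plan is at most $\xi$.* Fix $t$ and let $U=V(W_t)/b$. In this step $S$, $H$ and $Z$ refer to the walk with increments $X_t,X_{t+1},\dots$, which is independent of $\mathcal F_t$. Iterating the dynamics gives
$$\tilde I_{t+L}=\max_{0\le l\le t+L}\big(\tilde q_{[l,t+L]}-D_{[l,t+L-1]}\big).$$
Every $\tilde q_i$ is at most $r$, and the cuts $a$ remove at least $U$ from the deliveries in $[t+L-b+1,t+L]$. We bound the terms of the maximum in three groups.

- If $l\ge t+L-b$, the term is at most $r+S_L-S_{l-t}\le r+S_L+H_L-Z$.
- If $t\le l<t+L-b$, it is at most $r+S_L+H_L-U$.
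- If $l<t$, the cuts $o_l,\dots,o_{t-1}$ also apply. Since $X_{[l,t-1]}-o_{[l,t-1]}\le W_t$, the term is at most $r+S_L+W_t-U$.

Therefore
$$\tilde I_{t+L}\le r+S_L+H_L+(W_t-H_L)^+-\min\{U,Z\}.$$
By (1) and (2), $\mathbb E_t\tilde I_{t+L}\le\xi$.

*Step 2: the cuts are small on average.* Lemma 3 gives $p\bar o\le40\gamma\Lambda hm$ and $\mathbb EW_t\le\bar w\le2m$. It also shows that, within a block, $V(W_t)+m(t_0+b-t)$ is a non-negative supermartingale. Its initial mean is at most $3mb$, because $V(w)\le bw$.

By the maximal inequality, the total $A=a_{[t_0,t_0+b-1]}$ of a block satisfies $\mathbb P\{A\ge x\}\le3m/x$. Also $A\le s$. Integrating the tail separately over $[0,\gamma s]$ and $[\gamma s,s]$ gives $\mathbb EA\le\gamma s+3m\Lambda$. The long-run mean of $a_t$ is thus at most $\bar a:=(\gamma s+3m\Lambda)/b$. Since $p/b\le5\gamma h$ and $hs\le2\underline{\mathcal C}/\gamma$,
$$p\bar a\le(10\gamma+15\gamma\Lambda)\,\underline{\mathcal C}.$$

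*Step 3: comparison.* By Lemma 6(b), the long-run mean order of $P_\xi$ is at least $r-\bar o-\bar a$. Lemma 6(a) and $h\le p$ now give
$$\mathcal C(P_\xi)\le hm_L+p\theta+144\gamma^2hs+2p(\bar o+\bar a)\le(1+308\gamma+110\gamma\Lambda)\,\underline{\mathcal C}.$$
As $\Lambda\ge\ln24>3.1$, Lemma 1(a) bounds this by $(1+210\gamma\Lambda)\,\mathcal C^*$. ∎

### 3.5. Worst-case demand distributions

The lower bounds on $\Gamma_P$ use three demand distributions. In Lemmas 7–9 we assume $p\ge h$.

For small $\gamma$, a period without demand leaves a spare unit that only rarely survives a leadtime. A PIL policy with a low level must respond with order cuts that cost more than they save.

**Lemma 7.** *There is an absolute constant $\gamma_0\in(0,1/24]$ with the following property. If $\gamma\le\gamma_0$, there is a demand distribution on $\{0,1,2\}$ with mean above $1$ such that $\mathcal C(P_\xi)\ge(1+10^{-7}\gamma\Lambda)\,\mathcal C(C_1)$ for all $\xi$.*

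For intermediate $\gamma$, it pays to stock one unit but never more. The PIL policy cannot do this efficiently.

**Lemma 8.** *For every finite $\gamma_1>\gamma_0$, there is $c_1>0$ such that $\Gamma_P\ge c_1$ whenever $\gamma_0\le\gamma\le\gamma_1$.*

For large $\gamma$, rare spikes in demand empty the shelf. A smooth pipeline then loses fewer sales than a PIL pipeline.

**Lemma 9.** *There is an absolute constant $\gamma_1>1$ such that $\Gamma_P\ge10^{-6}$ whenever $\gamma\ge\gamma_1$.*

Finally, constant orders fail when demand is almost deterministic but occasionally zero.

**Lemma 10.** *Fix $L\ge1$ and $p,h>0$, and let $\mathbb P\{D=0\}=\delta=1-\mathbb P\{D=1\}$. Then $\inf_r\mathcal C(C_r)/\mathcal C^*\to\infty$ as $\delta\downarrow0$.*

*Proof of the remaining parts.* Lemma 7 gives part 2 of Theorem 1, and Lemmas 8 and 9 give part 3, with $c=\min\{10^{-7},c_1\}$. Lemma 10 gives part 2 of Theorem 2. ∎

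## 4. Concluding remarks

For $p\ge h$, the ratio $p/(h(L+1))$ alone decides whether PIL policies are nearly optimal for every demand distribution, and we found the order of their worst-case gap when this ratio is small. Adapting orders to the state is unnecessary in the large leadtime limit for any one distribution. Yet no leadtime makes constant orders good for all distributions, whereas PIL and capped base-stock policies do become uniformly good.

The results have several limits. The constants in Theorem 1 are not optimized, and its upper bound is informative only for very small $\gamma$. We have no matching lower bound for capped base-stock policies, and we did not treat PIL policies with $p<h$. Moradi et al. (2025) ask about the regime in which $p$ and $L$ grow at the same rate. Theorem 1 answers the distribution-free version of that question negatively, but our examples change with $p$ and $L$ and so do not address a fixed distribution.

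## Appendix

### A. Proof of Lemma 1

(a) For any policy,
$$J_{t+N}\ge\max_{t\le l\le t+N}\big(q_{[l,t+L]}-D_{[l,t+L]}\big).$$
The orders $q_t,\dots,q_{t+L}$ are $\mathcal F_t$-measurable, so they are independent of $D_t,\dots,D_{t+L}$. The right side is convex and non-decreasing in these orders.

Let $r_T=\min\{\mu,\mathbb Eq_{[0,T-1]}/T\}$. The initial pipeline is empty, so $T^{-1}\sum_{t<T}\mathbb Eq_{t+i}\ge r_T$ for $0\le i\le L$. Jensen's inequality gives $\sum_{t<T}\mathbb EJ_{t+N}\ge Tm_N(r_T)$. Also $\mathbb E\ell_{[0,T-1]}\ge T(\mu-r_T)$. The first $T+L$ periods therefore cost at least $T\underline{\mathcal C}$ in expectation.

(b) If $r=0$, the sum is zero. Otherwise the left derivative of $hm_N(r)+p(\mu-r)$ at its minimizer is non-positive. By (1), this derivative is $h\sum_{k\le N}\mathbb P\{S_k>0\}-p$. ∎

### B. Proof of Lemma 2

(a) Call $k\in\{0,\dots,L\}$ *marked* if $k<T_w$ and $S_k\le0$. Let $A$ be the number of marked times. If $H_n\le w$, then either $A\ge n/2$, or $S_k>0$ for at least $n/2$ times $k<n$. By Lemma 1(b), the second event has probability at most $2\gamma N/n$.

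For the first event we use the moment argument of Khas'minskii (1959). After a marked time $k$, marks stop once the walk has fallen more than $w$ below $S_k$. Given the past, the expected number of marked times from $k$ onwards is therefore at most $\rho(w)$. Summing over ordered $j$-tuples of marked times gives $\mathbb EA^j\le j!\,\rho(w)^j$. Hence $\mathbb Ee^{A/(2\rho(w))}\le2$, and Markov's inequality finishes the proof.

(b) $T_{2w}$ is at most the sum of two successive copies of $T_w$, and $x\mapsto\min\{x,N\}$ is subadditive.

(c) Let $\tau=\min\{T_w,N\}$. The variable $S_\tau+H_\tau$ is zero if $T_w\le N$ and equals $S_N+H_N$ otherwise. Its mean is thus at most $m$. Wald's identity gives $\mathbb ES_\tau=-\theta\rho(w)$, so $\mathbb EH_\tau\le m+\theta\rho(w)$. Finally, $H_\tau>w$ on $\{H_N>w\}$. ∎

### C. Proof of Lemma 3

Conditioning on the first period gives $m_n+\mathbb E\Phi_n((w+X_0)^+)=m_{n+1}+\Phi_{n+1}(w)$. Summing over $0\le n\le L$ yields
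$$\mathbb EV((w+X_0)^+)=V(w)+m+\Phi_N(w)-w .$$
For $w\le s$ we have $\Phi_N(w)\le gw$. Since $V$ is convex with right derivative $\rho$, we also have $V((W_t+X_t)^+)\ge V(W_{t+1})+\rho(s)o_t$. Thus
$$\mathbb E_tV(W_{t+1})+\rho(s)\mathbb E_to_t+(1-g)W_t\le V(W_t)+m .$$
This gives the first claim. The second follows by taking expectations and averaging over $t$, as $V(W_t)$ is bounded. ∎

### D. Proof of Lemma 4

Since $p\ge h$, we have $N\ge1/\gamma\ge24$, so $b\ge(N-4)/4\ge N/5$. The other claims are trivial if $s=0$. Suppose $s>0$ and let $0\le w<s$.

Then $\rho(w)<N/(40\Lambda)\le b$, which gives $V(w)\le bw$ on $[0,s]$. Parts (a) and (b) of Lemma 2 give
$$\mathbb P\{H_b\le2w\}\le10\gamma+2e^{-\Lambda}=12\gamma .\tag{3}$$
Hence $g\le12\gamma\le1/2$. Lemma 2(c) then gives $s\le2(m+\theta N)$. Since $hN=p/\gamma$, we get $hs\le2\underline{\mathcal C}/\gamma$.

To prove (2), we first show that a walk which stays above $-w$ is usually above $w$. Let
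$$E=\{H_L\le w,\ \ S_i>w\text{ for all }b\le i\le L-b\}.$$
Suppose $H_L\le w$ but $E$ fails. Then $H_b\le w$, and there is a first $i\in[b,L-b]$ with $S_i\le w$. In the next $b$ steps the walk falls at most $2w$ below $S_i$. By the strong Markov property and (3),
$$\mathbb P\{H_L\le w\}\le\mathbb P(E)+144\gamma^2.\tag{4}$$

Next we give the walk many attempts at $E$. Let $\sigma_0=b$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which the walk is below $S_{\sigma_j}-w$. Let $E_j$ be the event that $\sigma_j<2b$ and the walk restarted at $\sigma_j$ satisfies $E$.

On $E_j$ we have $\sigma_{j+1}>\sigma_j+L$, so these events are disjoint. Moreover, $i-\sigma_j\in[b,L-b]$ for all $i\in[L-b,L]$, because $L\ge4b$. So $E_j$ implies $S_i>S_{\sigma_j}+w$ for these $i$, and hence $Z>w$. Finally,
$$\sum_{j:\,\sigma_j<2b}\min\{\sigma_{j+1}-\sigma_j,N\}\ge b,$$
and taking expectations gives $\rho(w)\sum_j\mathbb P\{\sigma_j<2b\}\ge b$. Therefore $\mathbb P\{Z>w\}\ge\sum_j\mathbb P(E_j)\ge b\,\mathbb P(E)/\rho(w)$.

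Insert this in (4) and integrate. For $w\le s$,
$$\Phi_L(w)\le144\gamma^2s+\frac1b\int_0^w\rho(y)\,\mathbb P\{Z>y\}\,dy=144\gamma^2s+\frac{\mathbb EV(\min\{w,Z\})}b .$$
Since $V(\min\{w,Z\})\le\min\{V(w),bZ\}$, inequality (2) follows. ∎

### E. Proof of Lemma 5

Let $y_t=Y_t-Nr$ and $u_t=r-q_{t+L}\ge0$. The policy sets $y_t=\min\{y_t+u_t,s\}$, where $y_t+u_t$ is the value of $y_t$ that an uncut order would produce. Initially $y_0+u_0=-Lr\le0$. All orders are at most $r$, so
$$y_{t+1}+u_{t+1}=\max\{Y_t-D_t,\ q_{[t+1,t+L]}\}-Lr\le(y_t+X_t)^+ .$$
By induction, $y_t\le W_t$ and $u_{t+1}\le o_t$. Inventory is bounded, so the lost sales rate is at most $\theta+\bar o$.

Again because orders are at most $r$,
$$J_{t+N}\le\max\Big\{y_t+X_{[t,t+L]},\ \max_{t<l\le t+N}X_{[l,t+L]}\Big\}.$$
Hence $\mathbb EJ_{t+N}\le m+\mathbb E\Phi_N(W_t)\le m+g\bar w$. The cost-rate is at most $\underline{\mathcal C}+h(g\bar w+\gamma N\bar o)$, and Lemma 3 gives the result. ∎

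### F. Proof of Lemma 6

(a) We have $\mathbb E_0J_L=0\le\xi$. Suppose $\mathbb E_{t-1}I_{t+L-1}=\xi$. With fresh i.i.d. demands $d_0,\dots,d_{L-1}$, run
$$x_{i+1}=(x_i+q_{t+i}-d_i)^+,\quad x_0=J_t,\qquad x'_{i+1}=(x'_i-d_i)^++q_{t+i},\quad x'_0=I_{t-1}.$$
Then $x_i\le x_i'$ for all $i$. Averaging over the $d_i$ gives $\mathbb E_tJ_{t+L}\le\mathbb E_{t-1}I_{t+L-1}=\xi$, so $\mathbb E_tI_{t+L}=\xi$.

The position $Y_t$ equals $I_{t+L}$ plus the sales in $[t,t+L-1]$. Applying $\mathbb E_t$ gives $Y_t\le\xi+L\mu$. The cost formula follows from $J_{t+1}=I_t-D_t+\ell_t$ and $\ell_{[0,T]}=D_{[0,T]}-q_{[0,T]}+J_{T+1}$.

(b) For any plan, let $Q_t=q_{[0,t]}$ and $A_t=Q_t-J_{t+1}$, with $A_{-1}=0$. Then
$$I_t=Q_t-A_{t-1},\qquad A_t=\min\{A_{t-1}+D_t,\ Q_t\}.$$
So $A_t$ is a non-decreasing function of $(Q_0,\dots,Q_t)$. If $Q_i\ge\tilde Q_i$ for all $i<t+L$, then
$$Q_{t+L}=\xi+\mathbb E_tA_{t+L-1}\ge\xi+\mathbb E_t\tilde A_{t+L-1}\ge\tilde Q_{t+L}.$$
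Induction completes the proof. ∎

*In Appendices G–I we scale costs so that $h=1\le p$, and notation is local to each proof. A bar denotes the limit of time-averaged expectations along a subsequence of horizons. We choose the subsequence so that it attains the cost-rate and all the limits used exist. This is possible because all the expectations are bounded.*

### G. Proof of Lemma 7

*The instance.* Let $\kappa\in(0,1)$ solve $(1-\kappa)^L=\kappa p/8$. Put
$$a=1-\kappa,\qquad\beta=\kappa p,\qquad\eta=10^{-3},\qquad\delta=\eta\kappa\beta,\qquad\lambda=a\delta/\kappa\le\eta\beta .$$
Throughout, $\gamma$ is below a sufficiently small absolute constant.

Since $\gamma\le p/L\le2\gamma$, we have $\kappa L\gamma/8\le a^L\le\kappa L\gamma/4$. The first inequality and $a^L\le e^{-\kappa L}$ give $\kappa L\le\Lambda$. So $\kappa\le2\gamma\Lambda\le1/2$. Then $e^{-2\kappa L}\le a^L\le\gamma\Lambda/4\le\sqrt\gamma$, which gives $\kappa L\ge\Lambda/4$. Thus
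$$\gamma\Lambda/4\le\beta\le2\gamma\Lambda,\qquad\kappa\le\beta .$$

Let $\chi_t$ and $\varepsilon_t$ be independent Bernoulli variables with means $a$ and $\delta$. Period $t$ is a *surge*, with $D_t=2$, if $\chi_t=0$. It is a *lull*, with $D_t=0$, if $\chi_t\varepsilon_t=1$. Otherwise $D_t=1$. Then $\theta:=\mu-1=\kappa-a\delta>0$. Under $C_1$ the stock is a birth-death chain with stationary mean $\lambda/(1-\lambda)$. So
$$\mathcal C(C_1)\le p\theta+\lambda+2\eta^2\beta^2\le2\beta.\tag{5}$$

*A decomposition of the stock.* Fix $P_\xi$ and let $e_t=q_t-1$. Starting from $y_{-1}=0$, define
$$y_t=(\chi_{t-1}y_{t-1}+e_t)^+,\qquad z_t=(-\chi_{t-1}y_{t-1}-e_t)^+,\qquad K_t=J_t-\chi_{t-1}y_{t-1}.$$
Here $y_t$ and $z_t$ are the surplus and shortage caused by deviations from the order 1, if there were no lulls and surges cleared the shelf. We have $I_t-1=K_t+y_t-z_t$ and $\bar e=\kappa\bar y-\bar z$.

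At a surge, $K_{t+1}=J_{t+1}\ge0$. Otherwise, if $K_t\ge0$, then $y_tz_t=0$ gives
$$K_{t+1}=(K_t-z_t+\varepsilon_t)^+ .\tag{6}$$
So $K_t\ge0$ for all $t$.

Given $\mathcal F_{u-L}$, the variable $z_u$ is a non-increasing function of $\chi_{u-L},\dots,\chi_{u-1}$ alone. So for $u\ge L$, any finite set $R$ of periods from $u-L$ onwards, and any event $F$ determined by $(\varepsilon_i)_{i\ge u-L}$,
$$\mathbb E[z_u;\ F,\text{ no surge in }R]\le\mathbb P(F)\,a^{|R|}\,\mathbb Ez_u.\tag{7}$$

*Deviations are costly.* Let $A_u$ be the event that there is a lull at some $v\le u$ and no surge in $[v,u]$. Apply (7) to each $v\ge u-L$, and to the event of no surge in $[u-L,u]$. This gives
$$\mathbb E[z_u;A_u]\le(\delta/\kappa+a^L)\,\mathbb Ez_u\le\beta\,\mathbb Ez_u/4 .$$
Summing (6) from the first lull after the last surge gives
$$K_{t+1}\ge\sum_{u\le t}(\chi_u\varepsilon_u-z_u\mathbf 1_{A_u})\,\chi_{u+1}\cdots\chi_t .$$
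Hence $\bar K\ge\lambda-p\bar z/4$.

Let $x=\mathcal C(P_\xi)-p\theta-\lambda$. Since $\mathcal C(P_\xi)=\bar J+p(\theta-\bar e)$ and $\bar J=\bar K+a\bar y$,
$$x\ge(a-\beta)\bar y+\tfrac34p\bar z\ge\tfrac12\bar y+\tfrac34p\bar z.\tag{8}$$
It follows that
$$\xi-1=\bar J+\bar e=\lambda+x+(p+1)\bar e\le\lambda+x+2\beta\bar y\le\lambda+2x.\tag{9}$$

*The PIL policy must deviate.* Let $w=\lceil1/\kappa\rceil\le L$. For large $t$, let $G\in\mathcal F_t$ be the event of no surge and at least one lull in $[t-w,t-1]$. Then
$$\mathbb P(G)=a^w\big(1-(1-\delta)^w\big)\ge\eta\beta/8 .$$
Let $G'$ be the event of no surge in $[t,t+L-1]$. On $G\cap G'$, equation (6) gives $K_{t+L}\ge1-z_{[t-w,t+L-1]}$. Since $\mathbb E_tI_{t+L}=\xi$,
$$(\xi-1)\mathbb P(G)\ge a^L\mathbb P(G)-\sum_{u=t-w}^{t+L-1}\mathbb E[z_u;G\cap G']-\mathbb Ez_{t+L}.$$
By (7), each of the $N$ terms with $u\le t+L-w$ is at most $a^L\mathbb P(G)\mathbb Ez_u$. There are fewer than $w$ other terms, each at most $\mathbb E[z_u;G']\le a^L\mathbb Ez_u$.

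Put $\zeta=p\bar z/(\eta\beta^2)$. We have $a^L=\beta/8$, $w\le2p/\beta$, $N=p/\gamma\le p/\beta^2$ and $p\ge1$. Averaging over $t$ therefore gives
$$\xi-1\ge\frac\beta8\Big(1-N\bar z-\frac{w\bar z}{\mathbb P(G)}\Big)-\frac{\bar z}{\mathbb P(G)}\ge\frac\beta8(1-81\zeta).$$

Suppose $x\le\eta\beta^2/200$. Then (8) gives $\zeta\le1/150$, so $\xi-1\ge\beta/20$. But (9) gives $\xi-1\le2\eta\beta$, a contradiction. Hence $x>\eta\beta^2/200$. By (5),
$$\mathcal C(P_\xi)-\mathcal C(C_1)\ge3\cdot10^{-6}\beta^2\ge10^{-7}\gamma\Lambda\,\mathcal C(C_1).\qquad∎$$

### H. Proof of Lemma 8

Let demand be Bernoulli with mean $\delta=(1+\eta)/(1+p)$, where $\eta\in(0,1/2]$ is chosen below. Let $a=1-\delta$ and $x=L\delta$. Whatever $\eta$ is, we have $\delta\le3/4$ and
$$\frac1{4\gamma_1}\le x\le\frac3{2\gamma_0},\qquad a^N\ge e^{-2\delta N}\ge e^{-3/\gamma_0}.$$
So there is $d\in(0,1)$, depending only on $\gamma_0$ and $\gamma_1$, with
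$$\frac1{1+x}-a^L\ge\frac1{1+x}-e^{-x}\ge d .$$

Given $I_t$, the expected cost of period $t$ is
$$p\delta-\eta\min\{I_t,1\}+(I_t-1)^+ .\tag{10}$$
The policy $B_{1,1}$ alternates between one unit on the shelf, for a mean time $1/\delta$, and $L$ empty periods. Hence $\mathcal C^*\le p\delta-\eta/(1+x)$. If $\xi\le a^L+d/2$, then (10) gives $\mathcal C(P_\xi)\ge p\delta-\eta\xi\ge\mathcal C^*+\eta d/2$.

Now let $\xi>a^L+d/2$. Fix an integer $j\ge4(2+3/(2\gamma_0))/d$. We claim that the long-run mean of $(I_t-1)^+$ is at least
$$\omega:=e^{-3j/\gamma_0}\,d/(4j).$$
If $\xi\ge2$, this follows from Jensen's inequality. Otherwise the stock never exceeds $2+x$, by Lemma 6(a). A given stretch of $j$ consecutive windows of $N$ periods has no demand with probability $a^{jN}$. In that event the deliveries in the stretch total at most $2+x$. So one window $[t,t+L]$ has $q_{[t,t+L]}\le d/4$. In every period $t$,
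$$\xi=\mathbb E_tI_{t+L}\le\mathbb E_t(J_t-D_{[t,t+L-1]})^++q_{[t,t+L]}\le(J_t-1)^++a^L+q_{[t,t+L]}.$$
Thus the stock is at least $1+d/4$ throughout that window, which proves the claim.

Take $\eta=\omega$. For these $\xi$, (10) gives $\mathcal C(P_\xi)\ge p\delta\ge\mathcal C^*+\eta d$. Since $\mathcal C^*\le p\delta\le3/2$, the two cases together yield $\Gamma_P\ge\omega d/3$. ∎

### I. Proof of Lemma 9

*The instance.* Let $U_t$ equal $0$ or $1$ with probability $1/(2N)$ each, and $2$ otherwise. Write $r=\mathbb EU_t$. Independently, each period has a *spike* with probability $1/p$. Demand is $U_t+K$ at a spike and $U_t$ otherwise, where $K=2000$. The constants in $O(\cdot)$ below are absolute.

For an independent copy $U'$ of $U$, define
$$\tilde m=\mathbb E\max_{0\le k\le L}(U'_{[1,k]}-U_{[1,k]}),\qquad\hat m=\mathbb E\max_{0\le k\le L}(U'_{[1,k]}-kr).$$
Let $\Delta_k=2k-U_{[1,k]}$, and define $\Delta'_k$ likewise. Then $\mathbb E\Delta_N=3/2$ and $\mathbb E\Delta_N^2<5$. In particular $\tilde m,\hat m\le3/2$. Spitzer's identity gives
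$$\tilde m-\hat m=\sum_{k=1}^L\frac1k\,\mathbb E\big[(\Delta_k-\Delta_k')^+-(\mathbb E\Delta_k-\Delta'_k)^+\big].$$
Given $\Delta_k'$, the bracket has a non-negative mean. Given $\Delta'_k=1$, its mean is $\min\{\mathbb E(\Delta_k-1)^+,\mathbb E(1-\Delta_k)^+\}$. Each of the values $0,1,2$ of $\Delta_k$ has probability at least $k/(2eN)$. Therefore
$$\tilde m-\hat m\ge\sum_{k=1}^L\frac k{4e^2N^2}\ge\frac1{120}.\tag{11}$$

*PIL policies.* Under $P_\xi$, the position is at most $Nr+y$, where $y:=\xi+L\mu-Nr\ge-2$. So every window $[u,u+L]$ loses at least $D_{[u,u+L]}-Nr-y$.

Call a spike at $t$ isolated if there is no other spike within $2L$ periods. The intervals $[t-L,t+L]$ around isolated spikes are disjoint. Moreover, $\mathbb E\max_{t-L\le u\le t}U_{[u,u+L]}=Nr+\tilde m$. Hence $p\bar\ell\ge\omega(K+\tilde m-y)$, where $\omega=(1-1/p)^{4L}\ge1-4/\gamma$. Since $\xi-\mu=y-K/\gamma$,
$$\mathcal C(P_\xi)\ge\omega(K+\tilde m)+(1-\omega)y-K/\gamma\ge K+\tilde m-O(1/\gamma).\tag{12}$$

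*A smoother policy.* Let $M=1000$. Order $r$, unless the position would then leave $[2N,2N+M]$. In that case order up to the nearer endpoint. These orders are non-negative. Let $u_t=(r-q_{t+L})^+$ and $v_t=Y_t-2N$.

Let $f(x)=(x^+)^2$ for $x\le M$, continued linearly with slope $2M$ beyond $M$. Sales in period $t$ are at least $U_t-\ell_t$, so
$$v_{t+1}^2+2Mu_{t+1}\le f(v_t+r-U_t)+2M\ell_t .$$
Since $f'$ is 2-Lipschitz, $\mathbb E_tf(v_t+r-U_t)\le v_t^2+\operatorname{Var}U_t\le v_t^2+5/(2N)$. Averaging gives $N\bar u\le1/800+N\bar\ell$.

The position is at least $2N$, so a loss in a period $t\ge L$ requires a spike in $[t-L,t]$. Charge each loss to the latest spike. A spike at $t$ is charged at most
$$(K+U_t-I_t)^++\max_{0\le k\le L}(U_{[t+1,t+k]}-kr)+u_{[t-L+1,t]},$$
and this expression is independent of whether a spike occurs at $t$. Furthermore,
$$I_t-U_t\le M+(2N-U_{[t-L,t]})+\ell_{[t-L,t-1]}.$$
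Using $K=2M$ and $(x-M)^+\le x^2/(4M)$, we get $\mathbb E(I_t-U_t-K)^+\le1/800+\mathbb E\ell_{[t-L,t-1]}$. Combining these bounds gives
$$p\bar\ell\le K+r-\bar I+\hat m+\tfrac1{400}+2N\bar\ell .$$
As $N=p/\gamma$, it follows that $N\bar\ell=O(1/\gamma)$ for $\gamma\ge4$. Thus
$$\mathcal C^*\le\bar I-\mu+(1+p)\bar\ell\le K+\hat m+\tfrac1{400}+O(1/\gamma).$$
By (11) and (12), for large $\gamma$ every PIL policy costs at least $\mathcal C^*+1/200$, while $\mathcal C^*\le2002$. ∎

### J. Proof of Lemma 10

After its start-up, $B_{1,N}$ loses no sales and has cost-rate $hN\delta$.

Under $C_r$, let $\theta=\mu-r>0$. The stationary stock $J$ has a finite second moment, since the increments are bounded with negative mean. Take stationary expectations in $(J_t+r-D_t)^2=J_{t+1}^2+\ell_t^2$. With $\ell_t\le1-r=\theta+\delta$ and $\mathbb E\ell_t=\theta$, this gives
$$\mathbb EJ\ge\frac{\delta(1-\delta)}{2\theta}-\frac{\theta+\delta}2 .$$
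For small $\delta$, either $\theta\ge\sqrt\delta/2$ or $\mathbb EJ\ge\sqrt\delta/2$. Hence $\mathcal C(C_r)/\mathcal C^*\ge\min\{p,h\}/(2hN\sqrt\delta)$ for all $r$. ∎

## References

Bijvank M, Huh WT, Janakiraman G, Kang W (2014) Robustness of order-up-to policies in lost-sales inventory systems. *Oper. Res.* 62(5).

Goldberg DA, Katz-Rogozhnikov DA, Lu Y, Sharma M, Squillante MS (2016) Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41(3).

Hu M (2026) A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Huh WT, Janakiraman G, Muckstadt JA, Rusmevichientong P (2009) Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55(3).

Johansen SG, Thorstenson A (2008) Pure and restricted base-stock policies for the lost-sales inventory system with periodic review and constant lead times. *15th International Symposium on Inventories.*

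Khas'minskii RZ (1959) On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4(3).

Levi R, Janakiraman G, Nagarajan M (2008) A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33(2).

Moradi P, Arts J, Drent M (2025) Asymptotic optimality of projected inventory level policies for lost sales inventory systems with large leadtime and penalty cost. arXiv:2504.10132.

Spitzer F (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Tong W, Xu Y (2026) Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889.

van Jaarsveld W, Arts J (2024) Projected inventory-level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *Oper. Res.*, doi:10.1287/opre.2021.0032.

Xin L (2021) Understanding the performance of capped base-stock policies in lost-sales inventory models. *Oper. Res.* 69(1).

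Xin L (2022) 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. *Oper. Res.* 70(1).

Xin L (2026) Preprint on a $7/3$ guarantee for capped base-stock policies, as reported by Hu (2026) and Tong and Xu (2026).

Xin L, Goldberg DA (2016) Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* 64(6).

Yuan, Guan, Jiang (2026) Preprint on projected inventory level policies with large lead times, as reported by Tong and Xu (2026).
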